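\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\wh}{\widehat}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cI}{\mathcal{I}}

\title{\bf A Short Proof of the Coverage Accuracy of Parametric Bootstrap Intervals in the Multivariate Fay-Herriot Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parametric bootstrap intervals for small area means are attractive because they reach second-order accuracy with no analytical correction. Their justification, however, rests on a long second-order expansion. We give a short and complete proof of the $O(m^{-3/2})$ coverage error stated by Saegusa, Sugasawa and Lahiri for the multivariate Fay-Herriot model with $m$ areas. The proof uses only a first-order normal approximation, which the chain rule shows to hold together with two derivatives in the parameter. The original statement needs two repairs, one in the condition on the variance estimator and one in the choice of the cut-off points, and we show by examples that it is false without them. The repaired theorem covers maximum likelihood, restricted maximum likelihood and moment estimators, and equal-tailed, symmetric and shortest intervals.
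\end{abstract}

\noindent{\bf Key words}: Coupling; empirical Bayes interval; small area estimation.

\section{Introduction}

Estimates are often required for areas in which a survey has few respondents. Model-based small area methods compensate by pooling information across areas; see \cite{RM}. The model of \cite{FH} does this from area-level summaries, and its multivariate version \citep{Fay} also pools across correlated characteristics.

With $m$ areas, the plug-in empirical Bayes interval of \cite{Cox} has coverage error of order $m^{-1}$. This error can be reduced analytically \citep{DGSL,IK} or by bootstrap calibration \citep{Beran,HM}. \cite{CLL} proposed to bootstrap the studentized prediction error in a linear mixed model, with error $O(m^{-3/2})$ in fixed dimension, and \cite{CHL} studied that method for non-normal random effects. \cite{SSL}, henceforth SSL, stated the same rate for the multivariate Fay-Herriot model.

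The argument of SSL follows \cite{CLL}. It expands the distribution function of the studentized error through order $m^{-1}$, and needs the $m^{-1}$ term to be smooth in the parameter. SSL give an outline and omit the main moment calculations, which they report to run to hundreds of pages.

In this paper we show that the $m^{-1}$ term is not needed. Let $R$ be the difference between that distribution function and the standard normal one. The chain rule gives the crude bound $O(m^{-1/2})$ for $R$ and for its first two derivatives in the parameter. The bootstrap replaces the parameter by an estimator whose bias and mean squared error are $O(m^{-1})$. By Taylor's theorem, it therefore changes $R$ on average by $O(m^{-1/2})\,O(m^{-1})$. One use of the Cauchy-Schwarz inequality then accounts for the randomness of the cut-off points.

Two ingredients are borrowed. Conditioning on the data to obtain a normal distribution is the first step of \cite{CLL} and SSL. Generating the data for all parameter values from one normal vector, and bounding the derivatives of the resulting estimation error, is the idea of the random homotopies that \cite{KZ} use for bootstrap bias reduction.

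The theorem of SSL (we refer throughout to the arXiv version) needs two repairs. First, it assumes that the estimator of the random effects covariance matrix satisfies $E\|\wh A-A\|_F=O(m^{-1})$. No estimator does so at all parameter values, and if this is assumed only at the true value, the theorem is false. It remains false if the condition is read as a bias of order $m^{-1}$ together with root-$m$ moment bounds. We replace it by a regularity condition, which we verify for the usual estimators, including the one SSL use. Second, the rate fails for some data-dependent choices of the cut-off points. We give a bound valid for every choice and show that it is $O(m^{-3/2})$ for the standard ones. The model, the interval, the rate and the other two conditions are those of SSL.

Section 2 describes the model and the interval and states the theorem. Section 3 applies it to the usual estimators and gives the counterexamples. The proof of the theorem, which does not depend on Section 3, is in the Appendix.

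\section{Coverage of Parametric Bootstrap Intervals in the Multivariate Fay-Herriot Model}

\subsection{Multivariate Fay-Herriot model}

The $s$-dimensional direct estimates $y_i$ and area means $\theta_i$ satisfy
\[
y_i=\theta_i+\varepsilon_i,\qquad \theta_i=X_i\beta+v_i,\qquad i=1,\ldots,m,
\]
with mutually independent $\varepsilon_i\sim N(0,D_i)$ and $v_i\sim N(0,A(\psi))$. The matrices $X_i$ and $D_i$ are known. The parameter $\phi=(\beta,\psi)\in\mathbb R^p\times\mathbb R^k$ has true value $\phi_0=(\beta_0,\psi_0)$, and $s,p,k$ are fixed. As usual, $\psi_0$ is an interior point of the parameter space near which $A(\cdot)$ is smooth and positive definite.

Stack the areas to form $y$, $\theta$ and $X$, and put $D=\diag(D_i)$ and $\Sigma_\psi=\diag(A(\psi)+D_i)$. The target is $T=c^t\theta=\sum_i c_i^t\theta_i$, scaled so that $\|c\|=1$. Unmarked norms are Euclidean or operator norms. SSL hold $c$ fixed as $m$ grows, so that $T$ involves a fixed set of areas. We use only the consequence
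\begin{equation}\label{eq:c}
\textstyle\sum_i\|c_i\|\,\|X_i\|=O(1).
\end{equation}
Given $y$, the target is normal with mean and variance
\begin{equation}\label{eq:post}
\mu_T=c^ty-c^tD\Sigma_\psi^{-1}(y-X\beta),\qquad
\sigma_\psi^2=\textstyle\sum_i c_i^t\{A(\psi)^{-1}+D_i^{-1}\}^{-1}c_i .
\end{equation}

\subsection{Estimation of model parameters}

Let $\wh\psi=\wh\psi(y)$ estimate $\psi$, let $\wh\beta=(X^t\Sigma_{\wh\psi}^{-1}X)^{-1}X^t\Sigma_{\wh\psi}^{-1}y$, and write $\wh\phi=(\wh\beta,\wh\psi)$.

The bootstrap applies $\wh\psi$ to data drawn at parameter values near $\phi_0$, so our condition on $\wh\psi$ concerns those values too. Take a single vector $\xi\sim N(0,I_{ms})$ and set
\[
y_\phi=X\beta+\Sigma_\psi^{1/2}\xi,\qquad S(\phi)=\wh\psi(y_\phi)-\psi .
\]
Thus $y_\phi$ is a sample from the model at $\phi$, and $S(\phi)$ is the estimation error on that sample. Let $\|f\|_{C^j}$ be the largest supremum norm of a partial derivative of $f$ of order $0,\ldots,j$, taken to be $\infty$ if $f$ is not $C^j$.

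We call $\wh\psi$ \emph{regular} if, for some fixed closed ball $B$ centered at $\phi_0$, the variable $\rho=\min\{1,\|S\|_{C^2(B)}\}$ and the error at $\phi_0$ satisfy
\begin{equation}\label{eq:reg}
E\rho^4=O(m^{-2}),\qquad E\big[S(\phi_0)\,1\{\|S(\phi_0)\|\le1\}\big]=O(m^{-1}).
\end{equation}
In words, the error and its first two derivatives are of order $m^{-1/2}$, and the bias at the true value is of order $m^{-1}$. Because of the truncations, nothing is required on an event of probability $O(m^{-2})$. We do not assume that $\wh\psi$ is even or translation invariant, or that its moments have expansions.

\subsection{Confidence intervals via parametric bootstrap}

Obtain $\wh\mu_T$ and $\wh\sigma_T$ by substituting $\wh\phi$ in (\ref{eq:post}), and let $F_\phi$ be the distribution function of
\[
H=(T-\wh\mu_T)/\wh\sigma_T
\]
under $\phi$. The parametric bootstrap draws $(\theta^*,y^*)$ from the model at $\wh\phi$, refits it, and forms $H^*=(T^*-\wh\mu_T^*)/\wh\sigma_T^*$. Given $y$, this variable has distribution function $F_{\wh\phi}$.

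There are three \emph{standard rules} for choosing an interval $[q_1,q_2]$ of $F_{\wh\phi}$-probability $1-\alpha$. One may fix $F_{\wh\phi}(q_1)=\alpha_1\in(0,\alpha)$, for instance $\alpha_1=\alpha/2$; or take $q_1=-q_2$; or take a shortest such interval. For an arbitrary pair of statistics $q=(q_1,q_2)$, we measure its variability by
\[
\Delta=\inf_{r\in\mathbb R^2}\big[E\min\{1,\|q-r\|^2\}\big]^{1/2}.
\]

\begin{thm}\label{thm:main}
Suppose that
\begin{itemize}
\item[\rm(C1)] $X$ has full column rank and $(X^t\Sigma_{\psi_0}^{-1}X)^{-1}=O(m^{-1})$;
\item[\rm(C2)] $A(\wh\psi)$ is positive definite and $\wh\psi$ is regular;
\item[\rm(C3)] $\underline\lambda I_s\le D_i\le\overline\lambda I_s$ for all $i$, with positive constants $\underline\lambda,\overline\lambda$.
\end{itemize}
Fix $\alpha\in(0,1)$, and let the statistics $q_1\le q_2$ satisfy $P(q_1\le H^*\le q_2)=1-\alpha$, either conditionally on $y$ or unconditionally. If they are nonrandom or are given by a standard rule, then
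\[
P\big(\wh\mu_T+\wh\sigma_Tq_1\le T\le\wh\mu_T+\wh\sigma_Tq_2\big)=1-\alpha+O(m^{-3/2}).
\]
For any other choice, the same holds with error $O(m^{-3/2}+m^{-1/2}\Delta)$.
\end{thm}

\section{Application}

\subsection{Likelihood and moment estimators}

Whenever one of the following estimates fails to exist or to give a positive definite matrix, we replace it by any parameter value that gives one.

\begin{prop}\label{prop:est}
Let $X$ have full column rank and let {\rm(C3)} hold.
\begin{itemize}
\item[\rm(a)] Suppose that $\|A(\psi)-A(\psi_0)\|\ge\kappa\min\{1,\|\psi-\psi_0\|\}$ for some $\kappa>0$ and all $\psi$. Then the maximum likelihood and restricted maximum likelihood estimators are regular.
\item[\rm(b)] If $A$ is unstructured and parametrized by its entries, then $m^{-1}\sum_i(\wh u_i\wh u_i^t-D_i)$ is regular, where the $\wh u_i$ are the ordinary least squares residuals.
\end{itemize}
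\end{prop}

The proof is at the end of the Appendix. The condition in (a) expresses identifiability. It holds, for example, if $A(\psi)=\sum_j\psi_jA_j$ with linearly independent $A_j$, and hence in the unstructured model that SSL fit to the median income data.

\subsection{Why the original conditions must be changed}

No estimator satisfies $E\|\wh A-A\|_F=O(m^{-1})$ throughout a model in which $A$ takes uncountably many values. This follows from Le Cam's two-point argument, with $\beta$ held fixed. If one did, then for some integer $n$ the risk would be at most $n/m$ for all $m\ge n$ at uncountably many $A$, and so at arbitrarily close pairs $A\ne A'$. Take $m=\lceil\|A-A'\|^{-2}\rceil$. By Markov's inequality, $\wh A$ would distinguish $A$ from $A'$ with error probabilities $O(\|A-A'\|)$. This is impossible, since the Kullback-Leibler divergence between the two laws is $O(m\|A-A'\|^2)=O(1)$.

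For the counterexamples, take $s=1$, $D_i=1$, $X_1=0$, $X_2=\cdots=X_m=1$, $T=\theta_1$ and $A(\psi)=\psi$, with true value $1$. Conditions (C1) and (C3) hold. Let $\widetilde A$ be the unbiased sample variance of $y_2,\ldots,y_m$ minus $1$, replaced by $1$ if this is not positive. Let $\wh A$ be a function of $\widetilde A$, and put $d=\wh A-A$ and $d^*=\wh A^*-\wh A$. Since $T-\wh\mu_T=y_1/(1+\wh A)-\varepsilon_1$,
\begin{align}
P(H\le r\mid\widetilde A)&=\Phi\big(r\{1-d/(\wh A+\wh A^2)\}^{-1/2}\big)\notag\\
&=\Phi(r)+\gamma_1(r,A)d+\gamma_2(r,A)d^2+O(|d|^3),\label{eq:ex}
\end{align}
uniformly in $r$ and in $A,\wh A\in[1/2,2]$. Here $\Phi$ is the standard normal distribution function, the $\gamma_j$ are bounded, Lipschitz and odd in $r$, and $\gamma_1(r,1)=r\Phi'(r)/4$.

In each example below, $\wh A$ and $\wh A^*$ stay near $1$ outside events of exponentially small probability, which we discard. Both $d$ and, given $y$, $d^*$ have mean $O(m^{-1})$ and $j$th absolute moment $O(m^{-j/2})$ for every $j$. By (\ref{eq:ex}), bootstrap quantiles are then within $O(m^{-1})$ of normal quantiles. Put $z=\Phi^{-1}(1-\alpha/2)$. Subtracting the bootstrap version of (\ref{eq:ex}) from (\ref{eq:ex}) shows that the equal-tailed interval has coverage error
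\begin{equation}\label{eq:exerr}
\tfrac12z\Phi'(z)(Ed-Ed^*)+2\gamma_2(z,1)(Ed^2-Ed^{*2})+O(m^{-3/2}).
\end{equation}

\medskip\noindent
\emph{Example 1 (the original condition at the true value).} Let $\wh A=1+m^{-1}$. Then $E|\wh A-1|=m^{-1}$ and the cut-off points are nonrandom. But $d=m^{-1}$ and $d^*=0$, so (\ref{eq:exerr}) has exact order $m^{-1}$.

\medskip\noindent
\emph{Example 2 (bias and moment bounds).} Let $\wh A=\widetilde A+m^{-1}1\{|\widetilde A-1|\le m^{-1/2}\}$. This estimator is even and translation invariant, and it obeys the above bias and moment bounds locally uniformly in $A>0$. The limit laws of $\sqrt m(\widetilde A-1)$ and, unconditionally, of $\sqrt m(\widetilde A^*-1)$ are $N(0,8)$ and $N(0,16)$. Both $mEd^2$ and $mEd^{*2}$ tend to $8$. Hence $m$ times (\ref{eq:exerr}) tends to $z\Phi'(z)\{\Phi(1/\sqrt8)-\Phi(1/4)\}>0$. Some smoothness condition is therefore unavoidable.

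\medskip\noindent
\emph{Example 3 (arbitrary cut-off points).} Let $\wh A=\widetilde A$. This estimator is regular, since before truncation $S(\phi)=(1+\psi)\{\chi^2_{m-2}/(m-2)-1\}$. Use the lower tail probability $\alpha_1=\alpha/2$ if $\widetilde A>1$, and $\alpha_1=\alpha/4$ otherwise. Put $h(\alpha_1)=z_2\Phi'(z_2)-z_1\Phi'(z_1)$, where $\Phi(z_1)=\alpha_1$ and $\Phi(z_2)=1-\alpha+\alpha_1$. By (\ref{eq:ex}), the coverage error is
\[
\tfrac14\{h(\alpha/2)-h(\alpha/4)\}\,E\max(d,0)+O(m^{-1}).
\]
As $h'=z_1^2-z_2^2>0$ on $(0,\alpha/2)$, this has exact order $m^{-1/2}$. The term in $\Delta$ therefore cannot be dropped from Theorem \ref{thm:main}.

\section{Concluding Remarks}

The rate $m^{-3/2}$ is the product of the error of a first-order normal approximation and the bias of a smooth plug-in estimator. Seen in this way, it requires no expansion of the predictor and no cross moments between $\wh\psi$ and the data. The last two steps of the proof do not use the form of the model, so they apply to other mixed models once the first two are checked. We have not treated a singular $A(\psi_0)$, or the growing parameter dimension allowed by \cite{CLL}.

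\appendix
\bigskip
\begin{center}{\bf\large Appendix}\end{center}

Throughout, $m$ is large and $C$ denotes nonrandom constants that do not depend on $m$. Call a nonrandom matrix function on a fixed closed cube \emph{tame} if it is smooth and each partial derivative, including that of order zero, is bounded in operator norm uniformly in $m$. Sums and products of tame functions are tame, and so is the inverse of a tame function when it is uniformly bounded.

\begin{lem}\label{lem:sup}
Let $f=g^t\xi$ or $f=m^{-1/2}(\xi^t\Lambda\xi-\tr\Lambda)$, where the vector $g$ and the matrix $\Lambda$ are tame. Then, for each $j$, every moment of $\|f\|_{C^j}$ is $O(1)$.
\end{lem}

\begin{proof}
At a given point, any derivative of $f$ is either centered normal with bounded variance, or of the form $m^{-1/2}\sum_{l\le ms}\lambda_l(\zeta_l^2-1)$ with bounded $\lambda_l$ and independent standard normal $\zeta_l$. In both cases its moments are uniformly bounded. On an $n$-dimensional cube, the fundamental theorem of calculus, applied in each coordinate, gives $\sup|f|\le C\sum_{\nu\in\{0,1\}^n}\int|\partial^\nu f|$. Apply this to each derivative of $f$ and use Minkowski's inequality.
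\end{proof}

\section*{Proof of Theorem \ref{thm:main}}

Condition (\ref{eq:reg}) survives shrinking $B$. We may thus assume that $B$ has radius $\delta\le1$ and that $A(\cdot)$ is smooth and positive definite on the cube $\cI=\psi_0+[-2\delta,2\delta]^k$. We take the observed data to be $y_{\phi_0}$.

\medskip\noindent
{\bf Step 1: the estimation errors.}
Write $X=Z\Gamma$ with $\Gamma=(X^tX)^{1/2}$, so that $Z^tZ=I_p$. By (C1) and (C3), $\|\Gamma^{-1}\|=O(m^{-1/2})$. For $(\eta,\psi)\in\cI\times\cI$, where $\eta$ stands for a possible value of $\wh\psi$, define
\begin{align*}
b&=m^{1/2}\Gamma^{-1}(Z^t\Sigma_\eta^{-1}Z)^{-1}Z^t\Sigma_\eta^{-1}\Sigma_\psi^{1/2}\xi,
& f_1&=\sigma_\psi^{-1}c^tD(\Sigma_\psi^{-1}-\Sigma_\eta^{-1})\Sigma_\psi^{1/2}\xi,\\
f_2&=\sigma_\psi^{-1}c^tD\Sigma_\eta^{-1}X\,b,
& f_3&=\sigma_\eta/\sigma_\psi-1 .
\end{align*}
By (C3), the functions $\Sigma_\psi^{-1}$, $\Sigma_\psi^{1/2}$, $\sigma_\psi^{\pm1}$ and $(Z^t\Sigma_\psi^{-1}Z)^{-1}$ are tame. By (\ref{eq:c}), so is $c^tD\Sigma_\psi^{-1}X$. Lemma \ref{lem:sup} therefore shows that
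\[
M=1+\|b\|_{C^3}+\|f_1\|_{C^3}+\|f_2\|_{C^3}+\|f_3\|_{C^3}
\]
has bounded moments of every order. Put $\tau=\rho+m^{-1/2}M$ and $G=\{\tau<\delta\}$. By (\ref{eq:reg}),
\[
E\tau^4=O(m^{-2}),\qquad P(G^c)=O(m^{-2}).
\]

For the sample $y_\phi$, let $U(\phi)=(\wh\mu_T-\mu_T)/\sigma_\psi$ and $V(\phi)=\wh\sigma_T/\sigma_\psi-1$. On $G$ and for $\phi\in B$, the definition of $\wh\beta$ and (\ref{eq:post}) give
\[
\wh\beta(y_\phi)-\beta=m^{-1/2}b,\qquad U=f_1+m^{-1/2}f_2,\qquad V=f_3,
\]
with the right sides evaluated at $\eta=\psi+S(\phi)\in\cI$. Since $f_1$ and $f_3$ vanish when $\eta=\psi$,
\[
f_j(\psi+S,\psi)=\int_0^1\partial_\eta f_j(\psi+uS,\psi)\,S\,du,\qquad j=1,3.
\]
On $G$ we have $\|S\|_{C^2}=\rho<1$, so the chain rule yields
\begin{equation}\label{eq:UV}
\|U\|_{C^2(B)}+\|V\|_{C^2(B)}\le CM\tau\quad\text{on }G.
\end{equation}

For the observed sample we also have
\begin{equation}\label{eq:phi}
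\|\wh\phi-\phi_0\|\le\tau\quad\text{on }G,\qquad E[(\wh\phi-\phi_0)1_G]=O(m^{-1}).
\end{equation}
The first claim is immediate, and shows that $\wh\phi\in B$ on $G$. For $\wh\psi$, the second follows from (\ref{eq:reg}) and the bound on $P(G^c)$. For $\wh\beta$, note that $\wh\beta-\beta_0=m^{-1/2}b(\psi_0,\psi_0)+O(\tau^2)$ on $G$. The leading term has mean zero and norm at most $\tau$, so its expectation over $G$ has norm at most $E[\tau1_{G^c}]\le E\tau^2/\delta=O(m^{-1})$.

\medskip\noindent
{\bf Step 2: first-order normal approximation.}
By (\ref{eq:post}), the conditional distribution function of $H$ under $\phi$, given the sample $y_\phi$, is
\[
K(\phi,r)=\Phi(r+Q),\qquad Q=U(\phi)+rV(\phi),
\]
and $F_\phi(r)=EK(\phi,r)$. Let $L$ be the $C^2(B\times\mathbb R)$ norm of $1_G\{K(\phi,r)-\Phi(r)\}$. We claim that $L\le CM^6\tau$. Indeed,
\[
K(\phi,r)-\Phi(r)=\int_0^1Q\,\Phi'(w)\,du,\qquad w=r+uQ=(1+uV)r+uU .
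\]
On $G$, (\ref{eq:UV}) bounds each derivative of the integrand of order at most two by
\[
CM^3\tau\,(1+|r|)^3\max_{1\le j\le3}|\Phi^{(j)}(w)|.
\]
Since $1+V=\sigma_\eta/\sigma_\psi\ge C^{-1}$ and $|U|\le CM$, we have $1+|r|\le CM(1+|w|)$. The functions $(1+|w|)^3\Phi^{(j)}(w)$, $j\ge1$, are bounded, and the claim follows. The Cauchy-Schwarz inequality now gives $EL^2=O(m^{-1})$.

Define the nonrandom function $R(\phi,r)=E[1_G\{K(\phi,r)-\Phi(r)\}]$. Differentiating under the expectation, we obtain
\begin{equation}\label{eq:R}
\|R\|_{C^2(B\times\mathbb R)}\le EL=O(m^{-1/2}),\qquad F_\phi(r)=\Phi(r)+R(\phi,r)+O(m^{-2}),
\end{equation}
uniformly on $B\times\mathbb R$.

\medskip\noindent
{\bf Step 3: the coverage error.}
The coverage probability is $E[K(\phi_0,q_2)-K(\phi_0,q_1)]$, whereas $1-\alpha=E[F_{\wh\phi}(q_2)-F_{\wh\phi}(q_1)]$. By (\ref{eq:R}), their difference is
\[
E[W(q_2)-W(q_1)]+O(m^{-2}),\qquad W(r)=1_G\{K(\phi_0,r)-\Phi(r)-R(\wh\phi,r)\}.
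\]
For nonrandom $r$,
\[
EW(r)=R(\phi_0,r)P(G^c)-E\big[1_G\{R(\wh\phi,r)-R(\phi_0,r)\}\big].
\]
Taylor's theorem, (\ref{eq:phi}) and (\ref{eq:R}) give, uniformly in $r$,
\[
|EW(r)|\le C\|R\|_{C^2}\big\{P(G^c)+\|E[(\wh\phi-\phi_0)1_G]\|+E\tau^2\big\}=O(m^{-3/2}).
\]
Both $W$ and $W'$ are bounded by $L+EL$. For any nonrandom $(r_1,r_2)$ it follows that
\[
|W(q_j)-W(r_j)|\le2(L+EL)\min\{1,|q_j-r_j|\},\qquad j=1,2.
\]
Take expectations, apply the Cauchy-Schwarz inequality, and take the infimum over $(r_1,r_2)$. This shows that the coverage error is $O(m^{-3/2}+m^{-1/2}\Delta)$. For nonrandom cut-off points, $\Delta=0$.

\medskip\noindent
{\bf Step 4: the standard rules have $\Delta=O(m^{-1})$.}
Put $F=\Phi+R(\phi_0,\cdot)$. Let $J(x_1,x_2)\in\mathbb R^2$ have first component $F(x_2)-F(x_1)-(1-\alpha)$ and, for the three rules in turn, second component
\[
F(x_1)-\alpha_1,\qquad x_1+x_2,\qquad F'(x_2)-F'(x_1).
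\]
For $\phi\in B$, let $x$ be a pair that the rule assigns to $F_\phi$. By (\ref{eq:R}), uniformly in $\phi$, $x$ converges to the unique pair $(z_1,z_2)$ that the rule assigns to $\Phi$, and
\begin{equation}\label{eq:J}
\|J(x)\|\le C\big(m^{-1/2}\|\phi-\phi_0\|+m^{-1}\big).
\end{equation}
For the shortest interval, (\ref{eq:J}) needs one more observation. No translate of it has larger $F_\phi$-probability. The increment $h(u)$ of $\Phi+R(\phi,\cdot)$ over $[x_1+u,x_2+u]$ thus satisfies $h(\pm m^{-1})\le h(0)+O(m^{-2})$. As $h''$ is bounded, $h'(0)=O(m^{-1})$, and $h'(0)$ differs from the second component of $J(x)$ by $O(m^{-1/2}\|\phi-\phi_0\|)$.

The Jacobian of $J$ converges uniformly to the one computed with $\Phi$ in place of $F$. At $(z_1,z_2)$ this limit is nonsingular: its first row is $(-\Phi'(z_1),\Phi'(z_2))$, and its second is a nonzero multiple of $(1,0)$ or $(1,1)$. Hence $\|x-x'\|\le C\|J(x)-J(x')\|$ on a fixed ball about $(z_1,z_2)$.

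Let $r$ be a pair assigned to $F_{\phi_0}$, and apply (\ref{eq:J}) at $\wh\phi$ and at $\phi_0$. Since $\tau\ge m^{-1/2}$, we get $\|q-r\|\le Cm^{-1/2}\tau$ on $G$. Therefore $\Delta^2\le Cm^{-1}E\tau^2+P(G^c)=O(m^{-2})$. \qed

\section*{Proof of Proposition \ref{prop:est}}

(a) We follow the classical route through consistency and the implicit function theorem. Keep $Z$ and $\cI$ as above. For a positive semidefinite $s\times s$ matrix $a$, put $\Omega=\diag(a+D_i)$ and $\Pi=\Omega^{-1}-\Omega^{-1}Z(Z^t\Omega^{-1}Z)^{-1}Z^t\Omega^{-1}$. Then $\Pi X=0$ and $0\le\Pi\le\Omega^{-1}$. The estimate $\wh\psi(y_\phi)$ minimizes $\eta\mapsto\ell(A(\eta),\psi)$, where
\[
\ell(a,\psi)=m^{-1}\big\{\log|\Omega|+\xi^t\Sigma_\psi^{1/2}\Pi\Sigma_\psi^{1/2}\xi+\iota\log|Z^t\Omega^{-1}Z|\big\},
\]
with $\iota=0$ for the likelihood and $\iota=1$ for the restricted likelihood.

If $\|\xi\|^2\le2ms$, then $\ell(A(\psi),\psi)\le C$ for $\psi\in\cI$, while $\ell(a,\psi)\ge(1-p/m)\log(1+\|a\|)-C$. So $\ell(a,\psi)\le\ell(A(\psi),\psi)$ confines $a$ to a fixed compact set $\{0\le a\le CI_s\}$. Cover this set by finitely many cubes of symmetric matrices on which $a\ge-\underline\lambda I_s/2$. On them, write
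\[
\ell=\ell_0+e,\qquad \ell_0=m^{-1}\{\log|\Omega|+\tr(\Omega^{-1}\Sigma_\psi)\}.
\]
The function $\ell_0$ is tame, and
\begin{equation}\label{eq:e}
e=m^{-1}(\xi^t\Lambda\xi-\tr\Lambda+\lambda)\quad\text{with $\Lambda$ and $\lambda$ tame},
\end{equation}
because $\tr\{(\Pi-\Omega^{-1})\Sigma_\psi\}$ is the trace of a tame $p\times p$ matrix. By Lemma \ref{lem:sup}, $\omega=\|e\|_{C^4}$ satisfies $E\omega^4=O(m^{-2})$. For any fixed $\omega_0>0$, the event $G'=\{\|\xi\|^2\le2ms,\ \omega\le\omega_0\}$ has probability $1-O(m^{-2})$. We work on $G'$.

Summing over the eigenvalues $x$ of $\Omega^{-1}\Sigma_\psi$, which are positive and bounded, we find
\begin{equation}\label{eq:KL}
\ell_0(a,\psi)-\ell_0(A(\psi),\psi)=m^{-1}\sum_x(x-1-\log x)\ge C^{-1}\|a-A(\psi)\|^2 .
\end{equation}
By (\ref{eq:KL}) and identifiability, the Hessian $\mathcal H_0$ of $\eta\mapsto\ell_0(A(\eta),\psi_0)$ at $\psi_0$ is at least $C^{-1}I_k$. After shrinking $\cI$ and $\omega_0$, the Hessian of $\eta\mapsto\ell(A(\eta),\psi)$ has a lower bound of the same kind on all of $\cI\times\cI$.

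Again by (\ref{eq:KL}), any $\eta$ that does at least as well as $\psi$ satisfies $\|A(\eta)-A(\psi)\|^2\le C\omega$. If $\omega_0$ and the ball $B$ are small enough, identifiability places every such $\eta$ in the interior of $\cI$, for all $\phi\in B$. The minimizer thus exists and is the unique zero in $\cI$ of the gradient $g(\eta,\psi)=\partial_\eta\ell(A(\eta),\psi)$. Since $\|g\|_{C^3}\le C$, the implicit function theorem shows that $S$ is smooth with $\|S\|_{C^2}\le C$. Moreover, $g(\psi+S,\psi)=0$ can be written as
\[
S=-\mathcal H^{-1}g(\psi,\psi),\qquad \mathcal H=\int_0^1\partial_\eta g(\psi+uS,\psi)\,du,\qquad \|\mathcal H^{-1}\|_{C^2}\le C.
\]
By (\ref{eq:KL}), $\ell_0$ contributes nothing to $g(\psi,\psi)$. This vector therefore has $C^2$ norm at most $C\omega$ and, by (\ref{eq:e}), unconditional mean $O(m^{-1})$. Hence $\|S\|_{C^2}\le C\omega$ on $G'$, which gives the first part of (\ref{eq:reg}). At $\phi_0$ we then have $\mathcal H=\mathcal H_0+O(\omega)$, so
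\[
S(\phi_0)=-\mathcal H_0^{-1}g(\psi_0,\psi_0)+O(\omega^2)\quad\text{on }G'.
\]
Since $\mathcal H_0$ is nonrandom and $E[\omega(1-1_{G'})]=O(m^{-3/2})$, the second part follows.

(b) The residual vector of $y_\phi$ is $(I-ZZ^t)\Sigma_\psi^{1/2}\xi$, and $ZZ^t$ has rank $p$. Each entry of the error of the unmodified estimator thus has the form (\ref{eq:e}). It has mean $O(m^{-1})$, and by Lemma \ref{lem:sup} its $C^2$ norm has fourth moment $O(m^{-2})$. In particular, outside an event of probability $O(m^{-2})$, the estimate is positive definite for all $\phi\in B$ and is not modified. This proves (\ref{eq:reg}). \qed

\end{document}
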